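# The Memory Complexity of Short-Sighted Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed policy stores an action for every state and needs no search. A replanner searches instead, and may keep some memory between searches. We study how much of this memory search can replace, for Stochastic Shortest Path Problems (SSPs) with n states, action costs at least 1 and optimal values at most B.

We introduce sparse short-sighted SSPs and a planner based on them. The planner looks 2t actions ahead, executes at least t actions between replannings, and is within a factor 1+ε of optimal. It keeps O((n/t) log²(2Bt/ε)) bits between replannings.

Our main results are lower bounds for every replanner that searches forward from its current state and expands at most T ≤ n^{1/5} states each time. They allow arbitrary precomputed memory and unlimited computation. To be within a constant factor of optimal from every start state, such a replanner needs Ω(n/log T) bits in the worst case. This is tight up to a factor O((log log T)²) for bounded branching and B/ε polylogarithmic in T. To be optimal from every start state, it needs Ω(n) bits, which is the size of a closed policy.

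## 1 Introduction

Probabilistic planning offers two ways to know what to do in a state: remember the answer, or search for it. A closed policy takes the first way, and its size is linear in the number of states. Replanners take the second, and examine a small part of the problem around the current state whenever they need an action.

Trevizan and Veloso (2012a) introduced short-sighted SSPs to combine the two. A short-sighted SSP contains the states within t actions of the current state and is solved exactly, loops included. They gave two planners for this model. The first remembers nothing between subproblems and has no guarantee of optimality or termination. The second, SSiPP, is asymptotically optimal, but it records a value for every state it sees. Its table can grow as large as the closed policy that replanning was meant to avoid.

This leaves open how much a good replanner must remember. One might hope that T expansions per decision shrink the table by a factor polynomial in T, given a well-shaped search and a well-compressed value function. We show that in the worst case the factor is only logarithmic in T. If optimality is required, it is only a constant.

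The table summarizes the results, in bits kept between replannings. Here Λ = log(2Bt/ε). In the last two rows the branching is bounded, t = Θ(log T), and 4 ≤ T ≤ n^{1/5}.

| Search | Required quality | Sufficient | Necessary |
|---|---|---|---|
| depth 2t | factor 1+ε | O(nΛ²/t) | Ω(n/t) − O(log n) |
| T expansions | factor 1+ε | O(nΛ²/log T) | Ω(n/log T) |
| T expansions | optimal | n, with two actions | Ω(n) |

The first lower bound uses problems with B ≤ n. The other two use problems with two actions, two successors per state and B = O(log T).

The last two lower bounds are the main contribution. They cover breadth-first, best-first, trajectory-based and Monte Carlo search. The memory may hold anything, including a learned value function or policy. They do assume that the problem is accessed only by forward search from the current state, and that the start state varies between trials.

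Section 2 discusses earlier work and Section 3 fixes the model. Section 4 defines sparse short-sighted SSPs and Section 5 analyzes the resulting planner. Section 6 gives the lower bound for bounded depth, and Section 7 gives the lower bounds for searches of any shape. Section 8 concludes.

## 2 Related Work

RTDP (Barto, Bradtke, and Singh 1995), SSiPP and trajectory-based SSiPP (Trevizan and Veloso 2012b) obtain their guarantees from a table over the states they encounter. At the other extreme, sparse sampling (Kearns, Mansour, and Ng 2002) and UCT (Kocsis and Szepesvári 2006) need to keep nothing between decisions. Kearns, Mansour, and Ng prove that such planners need search exponential in the horizon. Theorem 11 shows that, for horizons ℓ up to a constant multiple of log n, this remains true with Θ(n/ℓ) bits of arbitrary precomputed memory.

The closest upper bound is h-RTDP (Efroni, Ghavamzadeh, and Mannor 2020). It treats finite-horizon problems and stores values only at every h-th time step, so the layered case of our upper bound is essentially theirs. Spaced layers also appear in small-space graph search (Barnes et al. 1998; Zhou and Hansen 2003). Decomposition methods (Parr 1998) rely on small interfaces between regions. A general SSP has neither layers nor small interfaces. We use instead the observation of Ullman and Yannakakis (1991) that a random set of vertices meets long paths. We combine it with a pessimistic boundary, as in the envelopes of Dean et al. (1995).

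Liberatore (2004) and Bäckström and Jonsson (2012) give limits on compact policies and plans for factored problems, under complexity assumptions. Trade-offs between precomputed bits and queries are studied for systematic data structures (Gál and Miltersen 2007). There the queries are unrestricted, and strong lower bounds run into open problems in circuit complexity (Corrigan-Gibbs and Kogan 2019). Our proofs exploit the restriction to forward search. They use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), together with an inequality of Carlen, Lieb, and Loss (2006).

We know of no earlier unconditional bound that forces near-linear memory on replanners with polynomially many expansions per decision.

## 3 Background

An SSP has states S = {1,…,n}, an initial state s₀, goal states G, a finite action set, transition probabilities P(s′|s,a) and costs C(s,a). We fold goal costs into action costs and rescale so that C(s,a) ≥ 1.

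We assume that a goal is reachable from every state. Then some stationary policy π\* reaches G with probability 1 and minimizes the expected cost from every state, even among history-dependent strategies (Bertsekas and Tsitsiklis 1991). Its value is V\*, and B ≥ 1 is a known bound on V\*. We fix π\*, and take 0 < ε ≤ 1 and 1 ≤ t ≤ n.

A *successor* of s is a state that some action reaches from s with positive probability. The SSP has *branching* b if every state has at most b successors. The distance δ(s,x) is the length of a shortest chain of successors from s to x. The SSP is *layered* if its non-goal states form layers and every transition goes to the next layer or to G.

**Definition 1 (replanner).** A replanner with M bits of memory acts in rounds. A round starts from the current state s and a string σ ∈ {0,1}^M, and has three steps.

1. The replanner expands states adaptively. Each must be s or a successor of a state expanded earlier in the round. Expanding x reveals C(x,·), P(·|x,·) and which successors of x are goals.
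2. It executes an action. It may execute more while the current state is one that it expanded in this round.
3. It overwrites σ. Nothing else survives the round.

Computation, workspace and randomness within a round are unlimited. The program may depend on parameters such as n, B and ε, but not on the SSP. The replanner has *budget* T if it expands at most T states per round. It has *depth* r if it expands only states x with δ(s,x) < r.

A *trial* is a sequence of rounds from a start state to a goal. Memory persists across trials.

**Definition 2 (α-optimality).** A replanner is α-optimal on an SSP if, for some initial memory content, a trial from any state s has expected cost at most αV\*(s).

The memory content may depend on the whole SSP, so our lower bounds hold after any amount of preprocessing or learning.

We write [W] = {1,…,W}. Entropy Ent, mutual information I and divergence KL are in nats, and log has base 2. We use two published inequalities.

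**Theorem 1 (Finner 1992).** Let the variables ξ_x be independent. Let each g_γ ≥ 0 depend only on the ξ_x with x ∈ γ. If weights w_γ ≥ 0 satisfy Σ_{γ∋x} w_γ ≤ 1 for every x, then E ∏ g_γ^{w_γ} ≤ ∏ (E g_γ)^{w_γ}.

**Theorem 2 (Carlen, Lieb, and Loss 2006, inequality (1.4)).** If φ is a uniformly random permutation of a finite set and the functions f_v are nonnegative, then E ∏_v f_v(φ(v)) ≤ ∏_v (E f_v(φ(v))²)^{1/2}.

## 4 Sparse Short-Sighted Stochastic Shortest Path Problems

We will store values only on a set L of states. This set need not separate the current state from the boundary of its subproblem. It only has to intercept the optimal policy with high probability.

Run π\* from a non-goal state s. The distance from s grows by at most 1 per action, so a run that reaches distance 2t visits each of the distances t,…,2t−1. In that case, let Γ_s consist of the first state visited at each of these distances. Otherwise Γ_s is undefined. When defined, Γ_s has exactly t elements.

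**Definition 3 (screen).** Let miss_s(L) be the probability that Γ_s is defined and disjoint from L. The set L is a (t,ρ)-screen if miss_s(L) ≤ ρ for all non-goal s.

**Theorem 3.** Let 0 < ρ, ζ < 1.

(i) Every SSP has a (t,ρ)-screen of size O((n/t) log(2t/ρ)).

(ii) A set of ⌈(n/t) ln(n/(ρζ))⌉ independent uniform samples from S is a (t,ρ)-screen with probability at least 1−ζ.

(iii) Every layered SSP has a (t,0)-screen of size at most n/t.

*Proof.* For (ii), the samples miss a fixed set of t states with probability at most ρζ/n. So E miss_s(L) ≤ ρζ/n. Apply Markov's inequality and a union bound over s.

For (iii), group the layers by their index modulo t and take the smallest group. It meets Γ_s, which has a state in each of t consecutive layers.

For (i), put each state in L₀ independently with probability p = min{1, ln(16t⁴/ρ³)/t}. Then u := (1−p)^t ≤ ρ³/(16t⁴).

Fix s and let q_γ = Pr(Γ_s = γ). Let A_k consist of the k states most likely to belong to Γ_s. Membership probabilities sum to at most t, so each state outside A_k belongs to Γ_s with probability at most t/(k+1). We have

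m_k := miss_s(L₀ ∪ A_k) = Σ_{γ∩A_k=∅} q_γ · 1[γ∩L₀ = ∅].

Following Gavinsky et al. (2015), apply Theorem 1 with g_γ = exp(1[γ∩L₀ = ∅]) and w_γ = (k+1)q_γ/t. Since E g_γ ≤ e^{2u},

E exp((k+1)m_k/t) ≤ exp(2u(k+1)/t).

As u ≤ ρ/4, this gives Pr(m_k > ρ) ≤ exp(−(k+1)ρ/(2t)). Markov's inequality also gives Pr(m_k > ρ) ≤ u/ρ.

Let k_s be the least k with m_k ≤ ρ. The geometric mean of the two bounds yields

E k_s ≤ √(u/ρ) Σ_{k≥1} e^{−kρ/(4t)} ≤ √(u/ρ) · 4t/ρ ≤ 1/t.

For every s, add the corresponding set A_{k_s} to L₀. The result is a screen of expected size at most pn + n/t. ∎

**Definition 4 (sparse short-sighted SSP).** Let s be a non-goal state and V a nonnegative table on L. The sparse short-sighted SSP at s has states {x : δ(s,x) ≤ 2t}, with the original actions, probabilities and costs. Its goals are:

- the original goals, with goal cost 0;
- the non-goal states x ∈ L with t ≤ δ(s,x) < 2t, with goal cost V(x);
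- the non-goal states with δ(s,x) = 2t, called the *rim*, with goal cost 2B.

We write f_V(s) for its optimal value at s.

The short-sighted SSPs of Trevizan and Veloso are optimistic at the boundary. With a sparse table, optimism would attract the planner to states whose values it can never correct. We therefore make the rim pessimistic. A screen ensures that this costs little.

From now on, let U = (1+ε)V\* and ρ = ε/(4B). Note that U ≤ 2B.

**Lemma 4.** If L is a (t,ρ)-screen and V ≤ U on L, then f_V(s) ≤ U(s) − ε/2 for every non-goal s.

*Proof.* Follow π\* from s until it reaches a goal x of the sparse SSP. Let c ≥ 1 be the expected action cost, so that V\*(s) = c + E V\*(x).

The goal cost of x is at most U(x) unless x is on the rim. If x is on the rim, then Γ_s is defined and disjoint from L, which has probability at most ρ. Hence

f_V(s) ≤ c + (1+ε)(V\*(s) − c) + 2Bρ = U(s) − εc + ε/2 ≤ U(s) − ε/2. ∎

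The proof uses the absence of a horizon in short-sighted SSPs, since π\* may loop for a long time before it leaves the subproblem.

## 5 Sparse Short-Sighted Probabilistic Planner

Algorithm 1 keeps only L and a table V on L whose entries are multiples of ε/2. It is a replanner of depth 2t. All its artificial goals are at distance at least t. So, like SSiPP, it executes at least t actions per round unless it reaches an original goal.

```
SPARSE-SSIPP(start state s, t, set L, table V)
  while s ∉ G do
    build the sparse short-sighted SSP at s
    (π, f) ← an optimal policy for it, and its value at s
    if s ∈ L then
      V(s) ← max{V(s), f rounded up to a multiple of ε/2}
    while s is not a goal of that sparse SSP do
      s ← execute-action(π(s))
```
*Algorithm 1: One trial of the sparse planner.*

Let V̄ be U rounded down to a multiple of ε/2.

**Theorem 5.** Let L be a (t,ρ)-screen, and let the initial table satisfy 0 ≤ V₀ ≤ V̄. In k consecutive trials from any states s¹,…,s^k, Algorithm 1 has expected total cost at most

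(1+ε) Σ_{j≤k} V\*(s^j) + Σ_{x∈L} (V̄(x) − V₀(x)).

In particular, every trial terminates with probability 1.

*Proof.* By Lemma 4, a rounded value written to V(s) is at most U(s), and hence at most V̄(s). So V ≤ V̄ throughout.

Consider round i. Let f_i be the value of its sparse SSP, c_i its action cost, g_i the goal cost of the state where it ends, and Δ_i its increase of the table. Conditional on the past, E[c_i + g_i] = f_i.

If round i begins trial j, then f_i ≤ U(s^j) by Lemma 4. Otherwise we claim that f_i ≤ g_{i−1} + Δ_i.

- If round i−1 ended on the rim, then g_{i−1} = 2B ≥ f_i.
- If it ended at a table state x, then g_{i−1} is still the entry V(x), because that round could change only the entry of its own start state. Round i raises V(x) to at least f_i.

Sum over the first N rounds, or over all rounds if there are fewer. Since g_i ≥ 0,

E Σ c_i = E Σ (f_i − g_i) ≤ Σ_j U(s^j) + E Σ Δ_i.

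The total increase is at most Σ_{x∈L}(V̄(x) − V₀(x)). Let N → ∞. Termination follows because every action costs at least 1. ∎

**Corollary 6.** Let Λ = log(2Bt/ε). With O(nΛ²/t) bits, Algorithm 1 is (1+ε)-optimal on every SSP with V\* ≤ B. On layered SSPs, O(nΛ/t) bits suffice. If the branching is b ≥ 2, its budget is at most b^{2t}.

*Proof.* Take L from Theorem 3(i) or (iii), and take V₀ = V̄. The additive term in Theorem 5 is then zero. A set of at most m states, where m ≥ n/t, can be described with O(m log(2t)) bits. Each table entry takes O(log(2B/ε)) bits. Fewer than b^{2t} states are at distance less than 2t. ∎

The planner can also learn its table without any preprocessing.

**Corollary 7.** Sample L as in Theorem 3(ii), so that |L| ≤ m = O((n/t) log(2nB/(εζ))), and start from V₀ = 0. The planner keeps O(mΛ) bits. With probability at least 1−ζ over L, its expected total cost over any sequence of trials is at most 1+ε times the optimal total, plus 2Bm.

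*Proof.* Apply Theorem 5 with V̄ ≤ 2B, and count bits as in Corollary 6. ∎

## 6 Memory Needed at Bounded Depth

With substantially fewer than n/t bits, the cost becomes exponential. The proof is a variant of the familiar combination lock.

**Theorem 8.** Let d = ⌊n/(5r)⌋ ≥ 1. For every replanner with depth r and M bits, there is a deterministic unit-cost SSP with at most n states and V\* ≤ n on which a trial from s₀ has expected cost at least 2^{d−M}, whatever the memory holds.

*Proof.* Take d forks in series. The two actions of a fork enter two disjoint corridors of r states each. One corridor leads to the next fork, or to the goal after the last fork. The other leads to a shared return corridor of r states, which begins at s₀ and leads to the first fork. A secret bit at each fork says which corridor is which. There are d(2r+1)+r+1 ≤ 5dr states.

No round that starts outside a corridor can expand its last state. This has two consequences. First, a fork's bit is seen only after the fork is passed. Second, every pass through the return corridor contains the start of a round.

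An *attempt* begins at the first such round start, and ends at the goal or on returning to s₀. Its initial configuration κ consists of a corridor position and a memory content, so it has at most r2^M possible values.

Let p_κ be the probability that an attempt from κ reaches the goal. For fixed κ, the average of p_κ over all secrets is 2^{−d}. Hence some secret has max_κ p_κ ≤ Σ_κ p_κ ≤ r2^{M−d}. For that secret the expected number of attempts is at least 2^{d−M}/r, and each attempt costs at least r. ∎

With M = 0, this shows that no non-learning replanner of small depth is efficient on all problems.

## 7 Memory Needed for Searches of Any Shape

A corridor that defeats T expansions needs T states, so the preceding argument gives only Ω(n/T) bits for budget T. To do better, many decisions must share one large region in which search gets lost. The difficulty is that the memory can describe correlations within that region. We show that these correlations are weak along a random path.

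Throughout this section, n is sufficiently large and 2 ≤ T ≤ n^{1/5}. Let ℓ be the least integer with ℓ ≥ 13 and 2^ℓ ≥ 10ℓT, and let W = ⌊n/(11ℓ)⌋. Thus ℓ = Θ(log T) and 2^ℓ = O(T log T).

### Random layered graphs

**Definition 5.** The random graph Ξ has layers 0,…,ℓ. Each layer has W *plain* nodes and W *planted* nodes, and each kind is indexed by [W]. The following choices are uniform and independent.

- The nodes of each layer receive names through a bijection onto a fixed set of 2W state names.
- For each j < ℓ, there are permutations φ_{j,0}, φ_{j,1}, ψ_j, ψ′_j of [W] and a function β_j : [W] → {0,1}.
- Each node of layer ℓ has a tag in {0,…,2^ℓ−1}.

A node of layer j < ℓ has children numbered 0 and 1 in layer j+1. Child a of plain node v is plain node φ_{j,a}(v). Child β_j(v) of planted node v is planted node ψ_j(v), and its other child is plain node ψ′_j(v). We write Ξ_j for the choices belonging to layer j.

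The *view* of a node is the complete binary tree obtained by unfolding its descendants. Its vertices show names, and its leaves also show tags. Kinds and indices are not shown.

A *marked view* is the view of a layer-0 node together with a root-to-leaf path. Given Ξ, we sample one in two ways.

- In the *plain experiment*, the root is a uniform plain node and the path follows independent uniform directions.
- In the *planted experiment*, the root is a uniform planted node and the path follows planted children.

Write a marked view from the bottom up as X = (X_ℓ,…,X₀). Here X_ℓ is the name and tag of the marked leaf. For j < ℓ, X_j consists of the name of the j-th path vertex, the direction a_j taken there, and the *side tree*, which is the view of the other child.

Let v_j be the index of the j-th path node. All edges come from permutations. So in both experiments, v_j is uniform conditional on Ξ and on any independently sampled directions.

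The next lemma is the entropy form of Theorem 2, obtained by a standard duality (Carlen and Cordero-Erausquin 2009).

**Lemma 9.** Let ξ be a list of independent objects. Suppose each is a uniform bijection or a uniform function between finite sets, with domain containing [W]. Let ξ(v) be the list of their values at v. For any other law κ of ξ, with marginal κ_v on ξ(v),

Σ_{v∈[W]} KL(κ_v ‖ uniform) ≤ 2 KL(κ ‖ law of ξ).

*Proof.* For nonnegative f_v, we have E ∏ f_v(ξ(v)) ≤ ∏ (E f_v(ξ(v))²)^{1/2}. To see this, integrate out one object at a time. Use Theorem 2 for a bijection, and use independence and Cauchy–Schwarz for a function.

Let f_v be the square root of the density of κ_v with respect to the uniform law. Then E ∏ f_v ≤ 1. The variational inequality E_κ ln g ≤ KL(κ ‖ law of ξ) + ln E g, applied to g = ∏ f_v, gives the claim. ∎

**Lemma 10 (path lemma).** Let σ be a function of Ξ with at most 2^M values. There are a random variable Z and a law λ on pairs (Z,X) with the following properties.

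(i) Z determines σ. It is generated from Ξ using randomness independent of the experiments.

(ii) Under λ, the tag of the marked leaf is uniform and independent of Z and of the rest of X.

(iii) If μ is the law of (Z,X) in either experiment, there are a law ν and an event Bad such that

- μ(Bad) ≤ 1/100;
- KL(μ‖ν) ≤ 2M/W + 1/100;
- ν(F ∖ Bad) ≤ λ(F) + 2^{−ℓ} for every event F.

*Proof.* **Step 1: choosing Z.** Let Y = (Y₁,…,Y_ℓ), where Y_j is the view of an independent uniform plain node of layer j. Both Y and a marked view take at most e^D values, where D = 2^{ℓ+1} ln(2^{ℓ+1}W).

Let R = ⌈10⁴ ℓ⁴ 4^ℓ D⌉. Then RD ≤ n^{4/5}(log n)^{O(1)}, so RD ≤ W/200 for large n.

Given Ξ, draw independently a pair X̂ of marked views, one from each experiment, and copies Y¹,…,Y^R of Y. By the chain rule,

Σ_{k=0}^{R−1} I(X̂; Y^{k+1} | σ, Y¹,…,Y^k) ≤ Ent(X̂) ≤ 2D.

Fix k whose term is at most 2D/R, and set Z = (σ, Y¹,…,Y^k). This gives (i). For a fresh copy Y and either experiment,

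Ent(Z) ≤ M + W/200 and I(X; Y | Z) ≤ 2D/R.  (1)

**Step 2: defining λ and ν.** Both laws draw Z from its true marginal and then generate X_ℓ,…,X₀ in this order. The names on the path, the directions and the marked tag are drawn uniformly and independently of everything generated before. The laws differ only in the side tree of X_j.

- Under λ, it is drawn from the law of Y_{j+1} given Z.
- Under ν, it is drawn from the law of Y_{j+1} given (Z, X_{>j}) in the experiment considered. Where that condition has probability zero, ν uses the rule of λ.

The law λ is the same for both experiments and satisfies (ii).

**Step 3: comparing μ with ν.** Fix j < ℓ. Define the *record* of the path at layer j as

rec = (name of v_j, a_j, v_{j+1}, index of the other child).

Define the *context* Ω as (Z, Ξ_{>j}). In the plain experiment, Ω also includes the directions a_{j+1},…,a_{ℓ−1}. Then (Z, X_{≥j}) is a fixed function of (rec, Ω). Moreover, X_{>j} depends on rec only through v_{j+1}.

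Replace rec by a uniform record independent of Ω, and apply the same function. The law of (Z, X_{>j}) does not change, since v_{j+1} was already uniform and independent of Ω. The side tree becomes the view of an independent uniform plain node, just like Y_{j+1}. So the conditional law of X_j becomes exactly the rule used by ν. By data processing,

E KL( μ(X_j | Z, X_{>j}) ‖ ν(X_j | Z, X_{>j}) ) ≤ E KL( law(rec | Ω) ‖ uniform ).  (2)

Now v_j is uniform and independent of Ξ, Z and any sampled directions. So law(rec | Ω) is the average, over v ∈ [W], of the law of the record at v given (Z, Ξ_{>j}).

For a planted node, the record at v is (name, β_j(v), ψ_j(v), ψ′_j(v)). For a plain node, it is a bijective image of (name, φ_{j,0}(v), φ_{j,1}(v)) and an independent uniform bit. By convexity and Lemma 9, the right side of (2) is at most

(2/W) E KL( law(Ξ_j | Z, Ξ_{>j}) ‖ law(Ξ_j) ) = (2/W) I(Ξ_j; Z | Ξ_{>j}).

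The equality uses the independence of the layers. The same bound holds for j = ℓ, with record (name, tag). Summing over j with the chain rule, and using (1),

KL(μ‖ν) ≤ (2/W) I(Ξ; Z) ≤ 2M/W + 1/100.

**Step 4: comparing ν with λ.** Let θ_j(Z, X_{>j}) be the total variation distance between the two rules for the side tree of X_j. By (1), Pinsker's inequality and Jensen's inequality, E_μ θ_j ≤ √(D/R).

Let Bad be the event that θ_j > 2^{−ℓ}/ℓ for some j < ℓ. Markov's inequality gives μ(Bad) ≤ ℓ² 2^ℓ √(D/R) ≤ 1/100.

Couple ν and λ using the same Z, with an optimal coupling at each step while the samples agree. If the samples differ and the ν-sample is outside Bad, they first differ at a step with θ_j ≤ 2^{−ℓ}/ℓ. Over the ℓ steps, this has probability at most 2^{−ℓ}. This proves the last part of (iii). ∎

The lemma remains valid if an independent random seed is appended to all three laws. Thus F may be the acceptance event of a randomized test.

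Our tests run a replanner *on a view*. When a name first appears in a round, we attach it to the vertex at which it appeared. An expansion of that name is answered from that vertex, and we say the vertex is *read*. In a view taken from Ξ, equal names have equal subtrees, so these answers give the true children and tags. If the replanner's behavior is undefined on the answers received, the test stops and rejects.

### Approximately optimal replanners

**Theorem 11.** There is a constant c > 0 such that the following holds for large n, 2 ≤ T ≤ n^{1/5} and α ≥ 1. For every replanner with budget T and M ≤ cn/log T bits, there are an SSP and a set S₀ of its states such that:

- the SSP is deterministic and layered, with n states, two actions and V\* = O(α log T);
- for every memory content, a trial from a uniform state of S₀ has expected cost more than α times the optimal.

*Proof.* The states are the names of the nodes of Ξ, a goal, and unreachable padding states that lead to the goal. In layers j < ℓ, action a leads to child a at cost 1. In layer ℓ, both actions lead to the goal. They cost 1 at a planted node and 4α(ℓ+1) at a plain node.

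Let S₀ be the planted nodes of layer 0. Their optimal value is ℓ+1. A wrong first action enters the plain nodes for good and costs more than 4α(ℓ+1) in total. It therefore suffices to find Ξ on which every memory content gives a wrong first action with probability at least 1/4.

Suppose there is no such Ξ. For each Ξ, choose a memory content σ(Ξ) that gives the right first action with probability greater than 3/4. Choose c so that M ≤ W/200, and apply Lemma 10. In both experiments KL(μ‖ν) ≤ 1/50. By Pinsker's inequality, every event F satisfies

μ(F) ≤ μ(Bad) + ν(F ∖ Bad) + 1/10 ≤ λ(F) + 0.111.

Applying this to complements as well shows that the two experiments differ by at most 0.222 on every event.

Consider the following test. Run the first round on the view, with memory σ, reporting every last-layer state as plain. Accept if the marked leaf is read or the first action equals a₀.

In the planted experiment, the marked leaf is the only planted leaf of the view. The simulation is therefore exact until that leaf is read. So the test accepts with probability greater than 3/4.

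In the plain experiment, the marked path is uniform and independent of the view, of σ and of the seed. So the test accepts with probability at most 1/2 + T/2^ℓ ≤ 1/2 + 1/130.

These probabilities differ by more than 0.24, a contradiction. ∎

### Optimal replanners

For higher accuracy, we make each decision depend on all 2^ℓ leaves of a view. The memory must then supply Ω(ℓ) bits per path instead of Ω(1).

**Theorem 12.** There is a constant c > 0 such that the following holds for large n and 2 ≤ T ≤ n^{1/5}. For every replanner with budget T and M ≤ cn bits, there are an SSP and a set S₀ of its states such that:

- the SSP is layered, with n states, two actions, branching 2 and V\* = O(log T);
- for every memory content, a trial from a uniform state of S₀ has expected cost more than 1 + cT^{−6} times the optimal.

*Proof.* **Construction.** The two actions of a state are identical unless stated otherwise. A node of Ξ in layer j < ℓ moves to a uniform child at cost 1. A node of layer ℓ with tag x moves to the goal at cost 1 + 2x/2^ℓ. A layer-0 node therefore has value ℓ + 1 + 2y/4^ℓ, where y < 4^ℓ is the sum of the tags in its view.

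We now add decisions that spell out y. They iterate the tent map, a device also used in depth separations for neural networks (Telgarsky 2016). Let m = 2ℓ. A shared state q₀ moves to the goal at cost ℓ + 2 − 4^{−ℓ}. For each name p₀ of layer 0, add states p₁,q₁,…,p_m,q_m, whose names are fixed functions of p₀. For 0 ≤ h < m:

- the two actions of p_{h+1} lead to p_h and q_h respectively, each at cost 1 + 4^{−h−1};
- q_{h+1} moves to p_h or q_h with equal probability, at cost 1.

This uses W(10ℓ+2)+2 ≤ n states, and we pad as before. All optimal values are at most 3ℓ+4.

Let z_h = 4^h (V\*(p_h) − V\*(q_h)). The minimum of two numbers is their mean minus half their distance. Hence

z₀ = (2y+1)/2^m − 1 and z_{h+1} = 1 − 2|z_h|.

By induction, z_h is an odd multiple of 2^{h−m} in (−1,1) for every h < m, and z_m = 0. Two facts follow.

- The optimal action at p_{h+1} reveals the sign of z_h. These m signs determine y, through z_h = sign(z_h)(1 − z_{h+1})/2.
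- The wrong action at p_{h+1} loses 4^{−h}|z_h| ≥ 16^{−ℓ} in expected cost.

Let S₀ consist of the states p₁,…,p_m attached to the plain nodes of layer 0.

**Decoding y.** Suppose every Ξ has a memory content σ(Ξ) whose expected cost from a uniform state of S₀ is at most 1 + 2^{−5ℓ} times the optimal. Then the first action is wrong with probability at most

2^{−5ℓ}(3ℓ+4) · 16^ℓ = (3ℓ+4)2^{−ℓ}.

Apply Lemma 10 to σ, and let μ be the law of the plain experiment. Given a view, simulate a first round from each of p₁,…,p_m, always with memory σ. The names, costs and transitions of the added states are determined by the root's name, so the view suffices. Decode a guess for y from the m first actions.

By a union bound, the guess is wrong with probability at most 2ℓ(3ℓ+4)2^{−ℓ} ≤ 1/4, since ℓ ≥ 13.

Let F be the event that the guess equals the sum of the tags in the view and the marked leaf is never read. The simulations read at most mT leaves. Under μ, the marked path is independent of them, so they read the marked leaf with probability at most mT/2^ℓ ≤ 1/5. Thus

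μ(F ∖ Bad) ≥ 1 − 1/4 − 1/5 − 1/100 > 1/2.

Under λ, fix the seed, Z and all of X except the marked tag. This determines whether the marked leaf is read. If it is not read, it also determines the guess, and at most one value of the tag makes the guess correct. By Lemma 10(ii), λ(F) ≤ 2^{−ℓ}. Hence ν(F ∖ Bad) ≤ 2^{1−ℓ}.

**Counting bits.** Every event F′ satisfies KL(μ‖ν) ≥ μ(F′) ln(1/ν(F′)) − ln 2. Taking F′ = F ∖ Bad gives

2M/W + 1/100 ≥ (ℓ−3)(ln 2)/2 ≥ ℓ/4.

So M ≥ Wℓ/9 = Ω(n), a contradiction when c is small. Finally, 2^ℓ = O(T log T) implies 2^{−5ℓ} ≥ cT^{−6} for small c. ∎

The loss in Theorem 12 occurs for every memory content, and so in every trial. A replanner with budget T and cn bits therefore cannot be even asymptotically optimal when start states are drawn from S₀.

**Corollary 13.** Let M\* be the least memory with which some replanner of budget T is (1+ε)-optimal on all n-state SSPs with two actions, branching 2 and V\* ≤ B. There are constants c, c′ > 0 such that, for large n, 4 ≤ T ≤ n^{1/5} and B ≥ c′ log T,

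cn/log T ≤ M\* ≤ c′ n log²(B/ε)/log T.

If also ε ≤ cT^{−6}, then cn ≤ M\* ≤ n.

*Proof.* For the first upper bound, use Corollary 6 with t = ⌊(log T)/2⌋. Then t = O(B), so Λ = O(log(B/ε)). For the second, store π\*. The lower bounds are Theorem 11 with α = 2, and Theorem 12. ∎

## 8 Conclusion

We bounded the memory that a forward-searching replanner needs in the worst case. With T ≤ n^{1/5} expansions per round, optimality from every start state requires memory linear in the number of states. In this range, no search strategy or encoding removes the linear table of SSiPP while keeping that guarantee.

Approximate optimality allows a saving, but only by a factor O(log T). Breadth-first short-sighted search with a sparse table attains this factor up to O(log²(B/ε)) when the branching is bounded. It also keeps the guarantee of t actions between replannings.

Three questions remain open: (i) the exact dependence on B/ε, since the upper bound of Corollary 13 improves on a closed policy only when log²(B/ε) is small compared with log T; (ii) the memory needed for budgets above n^{1/5}; and (iii) whether backward search or a factored description of the problem permits larger savings.
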